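# Optimal Online Learning of Pseudo-Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many mistakes are needed to learn a quadratic pseudo-metric online from similar and dissimilar pairs. The answer is an explicit function of the dimension, the threshold and the whole spectrum of the target matrix. It is attained by one parameter-free algorithm, a weighted vote over Gaussian sketches. Our bound never exceeds a constant times the Frobenius-norm bound of Shalev-Shwartz, Singer and Ng. It can be polynomially smaller than the Frobenius, trace, LogDet and parameter-counting bounds simultaneously. Under mild conditions on the parameters we prove a matching lower bound for randomized learners. We also treat kernels and inseparable data, and show that no deterministic learner that predicts with a single matrix can attain the bound.

## 1. Introduction

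Nearest-neighbor and clustering methods depend on the distance they are given, so it is natural to learn that distance from examples. In the online model of Shalev-Shwartz et al. (2004), pairs of instances arrive one at a time and the learner guesses whether each pair is similar. Suppose that a positive semi-definite (PSD) matrix $A^\star$ and a threshold $b$ separate the pairs with unit margin, and that the two instances of each pair are within Euclidean distance $D$. Their main theorem bounds the cumulative squared hinge loss of their algorithm POLA, and hence its number of mistakes, by

$$(D^4+1)\left(\|A^\star\|_F^2+(b-b_1)^2\right),\tag{1}$$

where $b_1$ is the initial threshold.

Later work measured the target in other ways. Matrix multiplicative updates give bounds governed by the trace and a logarithm of the dimension (Tsuda et al., 2005; Warmuth, 2007). Davis et al. (2007) and Jain et al. (2008) analyzed online metric learning through the LogDet divergence. This regularizer also gives optimal regret in several matrix prediction problems (Christiano, 2014; Moridomi et al., 2017). In finite dimension one can count parameters instead. Halving (Littlestone, 1988) over a net of rank-$k$ matrices on $\mathbb R^n$ makes $O(kn\log(D^2\|A^\star\|))$ mistakes; see Montasser et al. (2025) for a recent use of such nets.

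None of these quantities gives the optimal bound. Take $D=1$, $b=n$ and eigenvalues $4n/i$ for $i=1,\dots,n$. Each of them is then of order at least $n^2$, while we show that the optimal number of mistakes is $\Theta(n^{3/2})$. We find the optimal order for general spectra, which to our knowledge was not known.

Our analysis describes the leading eigenvectors of the target individually, each at its own precision, and describes the others jointly by a random sketch. Several ingredients are borrowed. The update is Weighted Majority (Littlestone & Warmuth, 1994). Gaussian comparators were used for linear predictors by Langford and Shawe-Taylor (2002) and Kakade and Ng (2004). The sketch is a random projection in the manner of Johnson and Lindenstrauss (1984), and its cost is the Gaussian relative entropy used by Davis et al. (2007). Our contribution is the division of the spectrum between the two descriptions, and a lower bound showing that this division is optimal.

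The improvement concerns prediction and has a price. Unlike POLA, our algorithm does not predict with a single matrix, and we prove that this is unavoidable for a deterministic learner. We do not claim a polynomial running time, and we have not optimized the constants.

Sec. 2 defines the model and our complexity measure. Sec. 3 presents the algorithm, and Sec. 4 proves its loss bound. Sec. 5 handles inseparable data. Sec. 6 proves the matching lower bound, and Sec. 7 treats learners that keep a single matrix.

## 2. Problem Setting

On round $\tau$ the learner receives $x_\tau,x'_\tau\in\mathbb R^n$, and we write $v_\tau=x_\tau-x'_\tau$. It outputs a score $p_\tau$ and predicts "similar" exactly when $p_\tau\ge0$. It then receives the label $y_\tau$, which is $+1$ for similar and $-1$ for dissimilar, and suffers the loss $\ell_\tau=\max\{0,1-y_\tau p_\tau\}$. The number of mistakes $M$ is at most $\sum_\tau\ell_\tau^2$. For scores in $\{\pm1\}$ we have $\sum_\tau\ell_\tau^2=4M$.

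A pair $(A,b)$ has score $b-v_\tau^\top Av_\tau$, and we denote its loss by $\ell_\tau(A,b)$. A *matrix learner* is a deterministic learner that chooses a symmetric $A_\tau$ and a real $b_\tau$ before seeing $v_\tau$, and uses their score. POLA is a matrix learner.

Let $\lambda_i(A)$ be the $i$-th largest eigenvalue of $A$. Fix $b\ge1$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. A finite sequence is *$(\lambda,b)$-separable* if there are $D>0$ and $A^\star\succeq0$ with

$$\|v_\tau\|\le D,\qquad \ell_\tau(A^\star,b)=0,\qquad D^2\lambda_i(A^\star)\le\lambda_i\qquad\text{for all }\tau,i .$$

This is the hypothesis behind Eq. (1), with the spectrum recorded.

Let $f(x,m)=x\ln(1+m/x)$, with $f(0,m)=0$. This function is nondecreasing and concave in each argument, and it vanishes when either argument does. Hence it is subadditive in $m$, and multiplying one argument by $c\ge1$ multiplies $f$ by at most $c$. Moreover,

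$$f(cx,cm)=cf(x,m),\qquad \min\{x,m\}\ln2\le f(x,m)\le m.\tag{2}$$

Put $m_i=\lambda_i\min\{\lambda_i,b\}$ if $\lambda_i>1$, and $m_i=0$ if $\lambda_i\le1$ or $i>n$. With $r=\lfloor b^2\rfloor$, our complexity measure is

$$\Psi=\Psi(\lambda,b)=\sum_{i\le r}f(n,m_i)+f\Big(nr,\ \sum_{i>r}m_i\Big).\tag{3}$$

It is nondecreasing in every $\lambda_i$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. An Online Algorithm

The algorithm keeps a measure on a family of quadratic classifiers, which we call experts. It is not told $\lambda$, $b$ or $D$.

### 3.1. The Experts

Let $K=1000$. A *type* is a tuple of positive integers $\omega=(E,\beta,\theta,c,a_0,a_1,\dots,a_k)$ with $k\ge0$. An expert of type $\omega$ consists of vectors $w_1,\dots,w_k$ and $z_1,\dots,z_{K\beta^2}$ in $\mathbb R^n$. It computes

$$F(v)=\frac1{K\beta E}\Big(\sum_{i=1}^k(w_i\cdot v)^2+\sum_{l=1}^{K\beta^2}(z_l\cdot v)^2-c\|v\|^2\Big)$$

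and votes "similar" exactly when $F(v)\le\theta/4$.

### 3.2. The Weights

Let $P_\omega$ be the law under which $w_i\sim N(0,a_iI)$ and $z_l\sim N(0,a_0I)$, all independently. Let $\pi(\omega)$ be the product of $(2a)^{-2}$ over the entries $a$ of $\omega$. Since $\sum_{a\ge1}(2a)^{-2}<1/2$, we have $\sum_\omega\pi(\omega)\le1$. Fig. 1 gives the algorithm.

> **Initialize:** give the experts the measure $\sum_\omega\pi(\omega)P_\omega$.
>
> **Calibrate:** output $+1$ until the first dissimilar pair is revealed. Call its difference vector $v_0$, and divide all later vectors by $\|v_0\|$.
>
> **On each later round:**
> 1. Output the label $p_\tau\in\{\pm1\}$ whose voters have the larger weight, breaking ties toward $+1$.
> 2. Receive $y_\tau$.
> 3. If $p_\tau\ne y_\tau$, halve the weight of every expert that voted incorrectly.

*Figure 1. Gaussian Sketch Majority (GSM).*

### 3.3. Using Kernels

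Under $P_\omega$, each vector $(w_i\cdot v_\tau)_\tau$ or $(z_l\cdot v_\tau)_\tau$ is a centered Gaussian whose covariance is a multiple of the Gram matrix of the $v_\tau$. The two weights compared in Fig. 1 therefore depend on the data only through inner products, and they do not depend on $n$. Thus GSM is defined for any kernel.

If the target is a compact PSD operator, we compress it to the span of the observed vectors. This preserves its losses and increases no eigenvalue, so the analysis below applies.

## 4. Analysis

We state the loss bound, prove it using two lemmas, and then compare it with earlier bounds.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$, $b\ge1$ and $\lambda$, on every $(\lambda,b)$-separable sequence GSM satisfies*

$$\sum_\tau\ell_\tau^2=4M\le C\,\Psi(\lambda,b).$$

The first lemma is the standard relative-entropy analysis of multiplicative weights (see Freund & Schapire, 1999).

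**Lemma 2.** *Suppose the vote errs on $M'$ rounds, and let $e(h)$ count those among them on which expert $h$ errs. For every type $\omega$ and every distribution $Q$ on its experts,*

$$M'\ln\tfrac43\le \mathbb E_Q[e(h)]\ln2+\ln\frac1{\pi(\omega)}+\mathrm{KL}(Q\|P_\omega).$$

*Proof.* Each mistake removes at least a quarter of the total weight, so $\pi(\omega)\,\mathbb E_{P_\omega}2^{-e(h)}\le(3/4)^{M'}$. By Jensen's inequality, $\ln\mathbb E_{P_\omega}2^{-e(h)}\ge-\mathbb E_Q[e(h)]\ln2-\mathrm{KL}(Q\|P_\omega)$. ∎

**Lemma 3.** *Let $D\ge1$, $b\ge1$ and $A^\star\succeq0$ with $\lambda_1(A^\star)\ge b+1$, and put $\lambda_i=D^2\lambda_i(A^\star)$. There are a type $\omega$ and a distribution $Q$ on its experts such that:*

*(i) On every example with $\|v\|\le D$ on which $(A^\star,b)$ has zero loss, an expert drawn from $Q$ errs with probability at most $1/5$.*

*(ii) $\ln(1/\pi(\omega))+\mathrm{KL}(Q\|P_\omega)=O(\Psi)$.*

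*Proof.* Take $E=\lceil D^2\rceil$ and $\beta=\lceil b\rceil$, and let $\theta$ be an integer nearest to $4b-2$. Obtain $A'$ from $A^\star$ by setting to zero the eigenvalues with $\lambda_i\le1$. For $\|v\|\le D$, this lowers the quadratic form by at most $1$.

Write the spectral decomposition $EA'=\sum_i\alpha_iu_iu_i^\top$. If $\lambda_i>1$ then $\lambda_i\le\alpha_i\le2\lambda_i$. Hence, for every $i$,

$$\alpha_i\min\{\alpha_i,\beta\}\le4m_i.\tag{4}$$

Let $k$ be the number of indices $i\le r$ with $m_i\ge n$. Then

$$k\le\min\{n,\beta^2\},\qquad \alpha_i^2\ge n\ \ (i\le k),\qquad kn\ln2\le\Psi.\tag{5}$$

Set $t_i=\lceil\beta/\alpha_i\rceil$ for $i\le k$. Set $c=K\beta^2+\sum_{i\le k}t_i$ and $B=\sum_{i>k}\alpha_iu_iu_i^\top$. Under $Q$, draw independently

$$w_i\sim N\big(\sqrt{K\beta\alpha_i}\,u_i,\ t_iI\big),\qquad z_l\sim N(0,\ I+B/\beta).$$

The entries $a_0,\dots,a_k$ do not affect the votes and are chosen below.

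*Accuracy.* Put $\bar v=v/\sqrt E$, so that $\|\bar v\|\le1$. Put $q=v^\top A'v=\sum_i\alpha_i(u_i\cdot\bar v)^2$. The choice of $c$ gives $\mathbb E_QF(v)=q$. The square of a Gaussian with mean $\mu$ and variance $s$ has variance $4\mu^2s+2s^2$, so

$$K^2\beta^2\,\mathrm{Var}\,F(v)\le4K\beta\sum_{i\le k}\alpha_it_i(u_i\cdot\bar v)^2+2\sum_{i\le k}t_i^2+2K\beta^2(1+q/\beta)^2 .$$

Since $\alpha_it_i\le\alpha_i+\beta$, the first sum is at most $q+\beta$. By Eq. (5), $\sum_it_i^2\le2k+2k\beta^2/n\le4\beta^2$. Therefore

$$\mathrm{Var}\,F(v)\le\frac7K(1+q/\beta)^2 .$$

A similar pair has $q\le b-1$ and a dissimilar pair has $q\ge b$. Also $|\theta/4-(b-1/2)|\le1/8$. Thus $q$ lies on the correct side of $\theta/4$, at a distance $g\ge3/8+\max\{0,q-b\}$. It follows that

$$1+q/\beta\le2+\max\{0,q-b\}\le16g/3 .$$

Chebyshev's inequality bounds the error probability by $(7/K)(16/3)^2<1/5$. This proves (i).

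*Cost of the leading directions.* We use the identity

$$\mathrm{KL}\big(N(\mu,\Sigma)\,\|\,N(0,aI)\big)=\frac12\Big(\frac{\operatorname{tr}\Sigma+\|\mu\|^2}a-n+n\ln a-\ln\det\Sigma\Big).$$

For $1\le i\le k$ choose $a_i=\lceil t_i+K\beta\alpha_i/n\rceil$. Since $t_i\ge\max\{1,\beta/\alpha_i\}$, Eq. (4) gives $\beta\alpha_i/t_i\le4m_i$. As $m_i\ge n$, the relative entropy of $w_i$ is at most

$$\frac n2\ln\frac{a_i}{t_i}\le\frac n2\ln\Big(2+\frac{4Km_i}n\Big)=O(f(n,m_i)).$$

These terms sum to $O(\Psi)$.

*Cost of the sketch.* Put $\xi_i=\alpha_i/\beta$ and $X=\sum_{i>k}\min\{\xi_i,\xi_i^2\}$.

- If $X\le n$, choose $a_0=1$. Each $z_l$ then costs $\frac12\sum_{i>k}(\xi_i-\ln(1+\xi_i))\le X/2$.
- If $X>n$, choose $a_0=\lceil2+X/n\rceil$. Then $\operatorname{tr}(I+B/\beta)\le2n+X\le na_0$, so each $z_l$ costs at most $\frac n2\ln(3+X/n)$.

In both cases the cost is $O(f(n,X))$. By Eq. (2), the $K\beta^2$ vectors together cost $O(f(n\beta^2,\beta^2X))$. We have $\beta^2\le8r$, and $\beta^2X\le4\sum_{i>k}m_i$ by Eq. (4). The total is thus at most a constant times

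$$f\Big(nr,\sum_{i>k}m_i\Big)\le f\Big(nr,\sum_{i>r}m_i\Big)+\sum_{k<i\le r}m_i\le\frac\Psi{\ln2}.$$

The last step uses Eq. (2) and the fact that $m_i<n$ for $k<i\le r$.

*Cost of the type.* We have $m_1=b\lambda_1\ge b(b+1)$, $E\le\lambda_1$, $t_i\le\beta$ and $X/n\le4m_1$. So each of the $k+5$ entries of $\omega$ is $O(m_1^2)$, and $\ln(1/\pi(\omega))=O((k+1)\ln(1+m_1))$. Now $\ln(1+m_1)=f(1,m_1)\le\Psi$, and Eq. (5) gives

$$k\ln(1+m_1)\le k\ln n+k\ln(1+m_1/n)\le kn+f(n,m_1)=O(\Psi).$$

This proves (ii). ∎

**Proof of Theorem 1.** If no pair is dissimilar, GSM makes no mistakes. Otherwise $v_0^\top A^\star v_0\ge b+1$, so $v_0\ne0$. Divide all vectors and $D$ by $\|v_0\|$, and multiply $A^\star$ by $\|v_0\|^2$. This preserves the losses of $(A^\star,b)$ and the numbers $D^2\lambda_i(A^\star)$. By monotonicity of $\Psi$, we may assume that these numbers equal $\lambda_i$.

Now $\|v_0\|=1$, so $D\ge1$ and $\lambda_1(A^\star)\ge b+1$. Take $Q$ from Lemma 3. The vote errs $M'=M-1$ times, and $\mathbb E_Q[e(h)]\le M'/5$. Lemma 2 gives

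$$\big(\ln\tfrac43-\tfrac15\ln2\big)M'=O(\Psi).$$

The coefficient on the left exceeds $1/7$. The calibration mistake is absorbed because $\Psi\ge\ln(1+m_1)>1$. ∎

To compare with earlier bounds, normalize $D=1$ and take $\lambda_i=\lambda_i(A^\star)$. Eq. (2) gives $\Psi\le\sum_im_i$. Using also $\min\{\xi,\xi^2\}\le4(\xi-\ln(1+\xi))$, we obtain

$$\Psi\le\min\Big\{\|A^\star\|_F^2,\ \ b\operatorname{tr}A^\star,\ \ 4b^2\big(\operatorname{tr}(A^\star/b)-\ln\det(I+A^\star/b)\big)\Big\}.\tag{6}$$

The first term recovers Eq. (1) up to a constant, without its threshold term. The third is a multiple of the LogDet divergence of $I+A^\star/b$ from $I$. All three are dimension-free, so they apply with kernels.

If $A^\star$ has rank $k$, each of the two parts of Eq. (3) is at most $kf(n,m_1)$. Hence

$$\Psi\le2kn\ln(1+b\lambda_1/n).\tag{7}$$

For $b=n$ and $\lambda_i=4n/i$, all four bounds in Eqs. (6) and (7) are $\Omega(n^2)$. In contrast, $m_i=\Theta(n^2/i^2)$, so

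$$\Psi=\Theta\Big(n\sum_{i\le n}\ln(1+n/i^2)\Big)=\Theta(n^{3/2}).$$

## 5. The Inseparable Case

Without separability, the first dissimilar pair need not give a useful scale. We therefore assume that a bound $D$ on the norms is known. GSM then skips calibration and divides all vectors by $D$.

**Theorem 4.** *Let $A^\star\succeq0$, $b\ge1$ and $\lambda_i=D^2\lambda_i(A^\star)$, with $\lambda_1\ge b+1$. On any sequence with $\|v_\tau\|\le D$, let $V$ be the number of rounds with $\ell_\tau(A^\star,b)>0$. The modified algorithm makes at most $4V+O(\Psi(\lambda,b))$ mistakes.*

*Proof.* After rescaling, Lemma 3 applies with $D=1$. It gives $\mathbb E_Q[e(h)]\le M/5+4V/5$. Now apply Lemma 2 and note that $\frac45\ln2<4(\ln\frac43-\frac15\ln2)$. ∎

Each violation thus costs a constant, however large its hinge loss is.

## 6. A Matching Lower Bound

Let $\mathrm{Opt}(\lambda,b)$ be the least worst-case expected number of mistakes of a randomized learner on $(\lambda,b)$-separable sequences with $D=1$. The learner may know $\lambda$ and $b$.

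**Theorem 5.** *Suppose that $n\ge2$, $b\ge2$, $\lambda_1\ge2b$, and no $\lambda_i$ lies in $(1,4)$. Then*

$$\mathrm{Opt}(\lambda,b)=\Theta(\Psi(\lambda,b)).$$

The upper bound is Theorem 1. For the lower bound, we hide many numbers in the eigenvectors of the target and reveal them digit by digit. Binary-search adversaries are classical (Littlestone, 1988), and Meyer et al. (2025) use them for rank-one quantum states. The difficulty here is that a quadratic query about one digit also depends on the unrevealed digits of the other eigenvectors. We control this interference for a large set of digit strings, which suffices by the following counting lemma.

**Lemma 6.** *Suppose that $v_\tau$ is a function of $y_1,\dots,y_{\tau-1}$ for $\tau=1,\dots,N$. If at least a fraction $(9/16)^N$ of the label strings give a $(\lambda,b)$-separable sequence with $D=1$, then $\mathrm{Opt}(\lambda,b)\ge N/50$.*

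*Proof.* Draw one of these strings uniformly, and fix the learner's random bits. The labels can be reconstructed in order from the $N$ mistake indicators, so the indicators have joint entropy at least $N\log_2(9/8)$. By subadditivity and concavity, this entropy is at most $NH_2(\mathbb EM/N)$, where $H_2$ is the binary entropy. Since $H_2(1/50)<\log_2(9/8)$, we get $\mathbb EM\ge N/50$. Now average over the random bits. ∎

Let $L=100$. A *block* consists of a set $J$ of $k\ge1$ indices, an integer width $d$, and integer depths $S_i\ge1$ for $i\in J$, such that

$$k\le\min\{d,\ b^2/4\},\qquad dL^{2S_i+2}\le m_i\quad(i\in J).\tag{8}$$

Its *length* is $N=d\sum_{i\in J}S_i$.

**Lemma 7.** *For each block there are numbers $\eta_1,\dots,\eta_N\in[0,b]$ and, for each $\sigma\in\{\pm1\}^N$, a PSD matrix $A_\sigma$ on $\mathbb R^{k+d}$ and vectors $v_1,\dots,v_N$ of norm at most $1/2$. Each $v_\tau$ depends only on $\sigma_1,\dots,\sigma_{\tau-1}$. For at least a fraction $(9/16)^N$ of the strings $\sigma$:*

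*(i) $\sigma_\tau(\eta_\tau+v_\tau^\top A_\sigma v_\tau-b)\ge1$ for every $\tau$.*

*(ii) $A_\sigma$ has rank $k$, and its ordered nonzero eigenvalues are at most the ordered values $(\lambda_i)_{i\in J}$.*

*If $J=\{1\}$ and $\lambda_1\ge2b$, the same holds with all $\eta_\tau=0$ and $\|v_\tau\|\le1$.*

*Proof.* For $i\in J$, define positive numbers $\rho_i,\gamma_i$ and a $k\times k$ matrix $\Lambda$ by

$$\rho_i^2=\min\{\lambda_i/16,\ b/2\},\qquad \gamma_i=\frac2{3\rho_i},\qquad \Lambda=\operatorname{diag}(4\lambda_i/5)_{i\in J}.$$

If $\rho_i^2=b/2$, then $\gamma_i^2=8/(9b)$. Otherwise $\gamma_i^2=64/(9\lambda_i)$ and $\lambda_i<8b$. In that case $\lambda_i^2\ge m_i\ge10^8k$ by Eq. (8), so $\gamma_i^2\le10^{-6}b/k$ and $\gamma_i^4\le10^{-6}/k$. Since $k\le b^2/4$,

$$\sum_i\gamma_i^2\le\Big(\frac29+10^{-6}\Big)b\le\frac b4,\qquad \sum_i\gamma_i^4\le\frac{16}{81}+10^{-6}\le\frac15.\tag{9}$$

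Also $\lambda_i\rho_i^2\ge m_i/16$, so Eq. (8) gives

$$\frac{\gamma_i}{\sqrt{\Lambda_{ii}}}\sum_{s=1}^{S_i}L^s\le\frac3{\sqrt{m_i}}\cdot\frac{100}{99}L^{S_i}\le\frac1{33\sqrt d}.\tag{10}$$

*The matrix.* Index the signs as $\sigma_{ijs}$, with $i\in J$, $1\le j\le d$ and $1\le s\le S_i$, and list them in order of decreasing $s$. Let $g_{js}\in\mathbb R^J$ have $i$-th coordinate $\sigma_{ijs}\gamma_i$ if $s\le S_i$, and $0$ otherwise. Let $Z$ be the $k\times d$ matrix whose $j$-th column is $\sum_sL^sg_{js}$. Set

$$W=[\,\Lambda^{1/2}\ \ Z\,],\qquad A_\sigma=W^\top W,\qquad U=\Lambda^{-1/2}Z .$$

*The queries.* The vector that reveals $\sigma_{ijs}$ is

$$v=\Big(\Lambda^{-1/2}\big(\rho_ie_i-\textstyle\sum_{s'>s}L^{s'-s}g_{js'}\big),\ \ L^{-s}e_j\Big)\in\mathbb R^J\oplus\mathbb R^d.\tag{11}$$

It involves only earlier signs. By Eq. (10) and $k\le d$,

$$\|v\|\le\rho_i/\sqrt{\Lambda_{ii}}+0.02\le\sqrt{5/64}+0.02<1/2 .$$

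We have $Wv=\rho_ie_i+h_{js}$, where $h_{js}=\sum_{s'\le s}L^{s'-s}g_{js'}$ and $h_{j0}=0$. Define

$$\Gamma_s=\sum_{s'\le s}L^{2(s'-s)}\|g_{js'}\|^2,\qquad \Delta_{js}=\|h_{js}\|^2-\Gamma_s .$$

The number $\Gamma_s$ depends on neither $j$ nor $\sigma$, and it is at most $b/2$ by Eq. (9). Give this query the offset $\eta=b-\Gamma_s-\rho_i^2\in[0,b]$. Then

$$\eta+v^\top A_\sigma v-b=2\rho_ih_{js}(i)+\Delta_{js}.\tag{12}$$

*The interference.* Call $\sigma$ *balanced* if $|g_{js}\cdot h_{j,s-1}|\le1$ for all $j$ and $s$. From $h_{js}=g_{js}+h_{j,s-1}/L$ we get

$$\Delta_{js}=\frac2L\,g_{js}\cdot h_{j,s-1}+\frac{\Delta_{j,s-1}}{L^2}.$$

For a balanced string, therefore, $|\Delta_{js}|\le0.03$. For every string,

$$2\rho_i\,\sigma_{ijs}h_{js}(i)\ge2\rho_i\gamma_i(1-1/99)>1.3 .$$

By Eq. (12), balanced strings satisfy (i).

Now draw $\sigma$ uniformly, and expose the vectors $g_{js}$ one at a time in order of *increasing* $s$. Given the earlier ones, $g_{js}\cdot h_{j,s-1}$ has mean zero and variance at most $(100/99)^2\sum_i\gamma_i^4\le1/4$. By Chebyshev's inequality, each balance condition holds with conditional probability at least $3/4$. There are $d\max_iS_i\le N$ conditions, so $\sigma$ is balanced with probability at least $(3/4)^N$.

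*The spectrum.* Fix $(i,j)$ and negate $\sigma_{ijs}$ for all $s$ at once. This preserves balance, negates $U_{ij}$, and leaves the other entries of $U$ unchanged. Condition on an orbit of the group generated by these operations. The entries of $U$ are then independent and symmetric, and Eq. (10) bounds them by $1/(33\sqrt d)$. For fixed unit vectors $u,u'$, Hoeffding's inequality gives $\Pr[u^\top Uu'>1/4]\le e^{-34d}$.

The unit spheres of $\mathbb R^k$ and $\mathbb R^d$ have $1/4$-nets of sizes at most $9^k$ and $9^d$. The operator norm $\|U\|$ is at most twice the maximum of $u^\top Uu'$ over these nets (Vershynin, 2018, Ch. 4). Thus, on every orbit,

$$\Pr[\|U\|>1/2]\le81^de^{-34d}<1/4 .$$

When $\|U\|\le1/2$,

$$WW^\top=\Lambda^{1/2}(I+UU^\top)\Lambda^{1/2}\preceq\operatorname{diag}(\lambda_i)_{i\in J},$$

which gives (ii). Both properties hold with probability at least $(3/4)^{N+1}\ge(9/16)^N$.

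Finally, suppose that $J=\{1\}$ and $\lambda_1\ge2b$. In Eq. (11), replace $\rho_1$ by $\sqrt{b-\Gamma_s}\in[\rho_1,\sqrt b]$, keeping $\gamma_1$ unchanged. Then Eq. (12) holds with $\eta=0$ and a coefficient at least as large, and $\|v\|\le\sqrt{5/8}+0.02<1$. ∎

**Proof of Theorem 5.** We first choose reals $x_i\in[0,n]$ with

$$\sum_ix_i\le nr,\qquad \sum_if(x_i,m_i)\ge\Psi/2.\tag{13}$$

If the first part of Eq. (3) is at least the second, take $x_i=n$ for $i\le\min\{r,n\}$. Otherwise put $T=\sum_{i>r}m_i$. Then $f(nr,T)>rf(n,m_r)$, so $T>rm_r$. Take $x_i=nrm_i/T\le n$ for $i>r$, which gives $\sum_if(x_i,m_i)=f(nr,T)$. In both cases the remaining $x_i$ are zero.

Call $i$ *heavy* if $m_i\ge10^8$, and *light* otherwise. We show that the light indices, the first index, and the other heavy indices each contribute $O(\mathrm{Opt})$ to $\sum_if(x_i,m_i)$.

*Light indices.* Let $k_0\ge1$ be the number of indices with $m_i>0$. They all have $\lambda_i\ge4$. For $i=2,\dots,k_0$, present

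$$\sqrt{(b-1)/\lambda_1}\,e_1+e_i/\sqrt2 ,$$

which has norm at most $1$. Every labeling is realized by a diagonal matrix with first entry $\lambda_1$, entries $2,\dots,k_0$ in $\{0,4\}$, and zeros elsewhere. If $k_0=1$, present $e_1$ instead; its two labels are realized by $0$ and $\lambda_1e_1e_1^\top$. Lemma 6 gives $\mathrm{Opt}\ge k_0/100$. The light indices contribute at most $10^8k_0$.

*Widths and depths.* Given a heavy $i$ and $x\in[0,n]$, let $d_i$ be the largest power of two not exceeding

$$\max\{1,\ \min\{x/64,\ m_i/10^8\}\}.$$

Let $S_i$ be the largest integer with $d_iL^{2S_i+2}\le m_i$. Then $S_i\ge1$ and $m_i/d_i<L^{6S_i}$, so $f(d_i,m_i)\le28\,d_iS_i$. Either $d_i\ge x/128$, in which case $f(x,m_i)\le128f(d_i,m_i)$, or $d_i\ge m_i/(2\cdot10^8)$. In both cases,

$$f(x,m_i)=O(d_iS_i).\tag{14}$$

*The first index.* If any index is heavy, then so is index $1$. Use $x=n$ and the block $J=\{1\}$, which fits because $1+d_1\le n$. The last assertion of Lemma 7, with labels $y_\tau=-\sigma_\tau$, and Lemma 6 give $\mathrm{Opt}=\Omega(f(n,m_1))$. Every term $f(x_i,m_i)$ is at most $f(n,m_1)$, so the proof is complete if $n<16$.

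*The other heavy indices.* Let $n\ge16$. Among the heavy $i\ge2$, keep the $\lfloor n/8\rfloor$ with the largest $f(x_i,m_i)$, or all of them if there are fewer. The kept indices carry at least $1/16$ of this part of the sum. Define $d_i$ and $S_i$ using $x=x_i$.

Put $r'=\lfloor b^2/4\rfloor\ge r/8$. For each value $d$, split the kept indices with $d_i=d$ into blocks of width $d$ and size $\min\{d,r'\}$, with at most one smaller block. These blocks satisfy Eq. (8). The distinct widths are powers of two, so the widths of all blocks sum to at most

$$2\max_id_i+\sum_i\max\{1,d_i/r'\}\le\frac n8+\sum_i\Big(1+\frac{x_i}{64r'}\Big)\le\frac{3n}8 ,$$

where $i$ ranges over the kept indices. The blocks therefore occupy at most $n/2$ dimensions. Place them in mutually orthogonal subspaces, and take a unit vector $e_0$ orthogonal to all of them.

Play the blocks in succession, presenting $v_\tau+\sqrt{\eta_\tau/\lambda_1}\,e_0$ with label $-\sigma_\tau$. These vectors have squared norm at most $1/4+1/2$. The target is the direct sum of $\lambda_1e_0e_0^\top$ and the matrices $A_\sigma$.

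Suppose the conclusions of Lemma 7 hold in every block. By (i), the target has zero loss. By (ii), its nonzero eigenvalues are bounded by entries of $\lambda$ with distinct indices, so its $i$-th eigenvalue is at most $\lambda_i$. This happens for at least a fraction $(9/16)^N$ of the strings, where $N=\sum_id_iS_i$. Lemma 6 gives $\mathrm{Opt}\ge N/50$, and Eqs. (13) and (14) finish the proof. ∎

Some restrictions on the parameters are necessary. If $\lambda_1<b+1$, no pair can be dissimilar. If $b=1$, similar differences lie in the kernel of $A^\star$, and $n$ mistakes suffice for any spectrum. If some $\lambda_i$ lie in $(1,4)$, the lower bound still holds with the corresponding $m_i$ set to zero.

Under the conditions of Theorem 5, the order $\Psi+V$ in Theorem 4 is also optimal, since $V$ randomly labeled rounds force $V/2$ expected mistakes.

## 7. Learning with a Single Matrix

We now show that no change to POLA's update rule could give Theorem 1, even for rank-one targets. The first part follows the certificate method for equivalence queries (Hellerstein et al., 1996).

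**Theorem 8.**

*(a) For $n\ge4$, every matrix learner makes at least $\binom{n-1}2-1$ mistakes on some sequence separable by a rank-one matrix with $b=n^2$ and $\lambda_1=O(n^3)$. GSM makes $O(n\log n)$ mistakes on all such sequences.*

*(b) Let $n=b=2$, $D=1$ and $\lambda_1\ge24$. Every matrix learner that uses PSD matrices has $\sum_\tau\ell_\tau^2\ge\lambda_1^2/256$ on some sequence separable by a rank-one matrix with $\|A^\star\|_F=\lambda_1$. GSM has $\sum_\tau\ell_\tau^2=O(\log\lambda_1)$ on all such sequences.*

*Proof.* Both claims about GSM follow from Theorem 1 and Eq. (7).

(a) Use coordinates $0,\dots,d$ with $d=n-1$, and put $u=e_1+\dots+e_d-e_0$. Consider the following examples.

- Similar: $0$, $\sqrt{b-1}\,e_0$, and $\sqrt{b-1}\,(e_k+e_l-e_0)$ for $1\le k<l\le d$.
- Dissimilar: $\sqrt{b+1}\,u/3$, and $\sqrt{b+1}\,(e_k-e_0)$ for $1\le k\le d$.

For $1\le i<j\le d$ and $w=e_0+2e_i+2e_j$, the pair $(ww^\top,b)$ has zero loss on every example except the one indexed by $\{i,j\}$. Here $D^2\le(b+1)n$ and $\lambda_1=9D^2$.

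Comparing coefficients shows that every quadratic form $G$ satisfies

$$G(u)+(d-2)\sum_kG(e_k-e_0)=\sum_{k<l}G(e_k+e_l-e_0)+\binom{d-1}2G(e_0).$$

If $G$ with threshold $b'$ classified all the examples correctly, we would have $b'\ge0$ and

$$\frac{(d-1)^2+8}{b+1}\,b'<\frac{(d-1)^2}{b-1}\,b' .$$

This is impossible because $4(b-1)\ge(d-1)^2$. The adversary can therefore present a misclassified example on every round. After $\binom d2-1$ rounds some pair $\{i,j\}$ is unused, and its matrix $ww^\top$ separates the sequence.

(b) Take the two targets $\frac{\lambda_1}2(e_1\pm e_2)(e_1\pm e_2)^\top$. Both have zero loss on the similar example $\sqrt{2/\lambda_1}\,e_1$ and on the dissimilar example $\sqrt{6/\lambda_1}\,e_1$. As long as the learner has loss above $1/2$ on one of these, present that example. If this continues forever, the cumulative loss is unbounded.

Otherwise, on some round the entry $a=(A_\tau)_{11}$ satisfies

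$$\frac{2a}{\lambda_1}+\frac12\le b_\tau\le\frac{6a}{\lambda_1}-\frac12 .$$

Hence $a\ge\lambda_1/4$ and $b_\tau\le a/4$. Since $A_\tau\succeq0$, one of the vectors $v=(e_1\pm e_2)/\sqrt2$ has $v^\top A_\tau v\ge a/2$. This vector lies in the kernel of one of the targets, so we may present it as similar. The loss is at least $a/4\ge\lambda_1/16$. ∎

Part (b) shows that the quadratic dependence on $\|A^\star\|_F$ in Eq. (1) cannot be improved by a learner of POLA's form. Part (a) shows that the limitation persists when only mistakes are counted.

## References

Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Davis, J., Kulis, B., Jain, P., Sra, S., & Dhillon, I. (2007). Information-theoretic metric learning. *ICML*.

Freund, Y., & Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior, 29*.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM, 43*.

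Jain, P., Kulis, B., Dhillon, I., & Grauman, K. (2008). Online metric learning and fast similarity search. *NIPS*.

Johnson, W., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics, 26*.

Kakade, S., & Ng, A. (2004). Online bounds for Bayesian algorithms. *NIPS*.

Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes and margins. *NIPS*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*.

Littlestone, N., & Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation, 108*.

Meyer, M., Adhikary, S., Guo, N., & Rebentrost, P. (2025). Online learning of pure states is as hard as mixed states. arXiv:2502.00823.

Montasser, O., Shetty, A., & Zhivotovskiy, N. (2025). Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598.

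Moridomi, K., Hatano, K., & Takimoto, E. (2017). Online linear optimization with the log-determinant regularizer. arXiv:1710.10002.

Shalev-Shwartz, S., Singer, Y., & Ng, A. (2004). Online and batch learning of pseudo-metrics. *ICML*.

Tsuda, K., Rätsch, G., & Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR, 6*.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Warmuth, M. (2007). Winnowing subspaces. *ICML*.
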